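\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,multirow}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{HetDAPAC from One Random Set: A Short Proof That Rate $\frac{1}{K+1}$ Is Achievable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), a user with $N$ attributes, each taking $K$ values, retrieves its record from one central and $D$ dedicated servers. For non-colluding servers and a user who follows the protocol, Meel and Ulukus showed that the rate $\frac{1}{K+1}$ is achievable. Their scheme permutes every accessible message privately, builds $KD$ groups of sub-packets, and draws a coefficient vector for each group. We prove the same theorem, with the same load ratio and common randomness, using \emph{one random set} in place of these three steps. Correctness and database secrecy then follow from a single identity. For $D\geq 2$, the simpler scheme also exposes a redundancy in the central server's answer, whose removal raises the rate to $\frac{D}{KD+1}$ and lowers the common randomness. The same argument proves their second, more balanced, rate for $D\geq 3$.
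\end{abstract}

\section{Introduction}
In attribute-based encryption \cite{sahai}, the data that a user may read is determined by the user's attributes. These attributes may be checked by several authorities instead of one \cite{chase}. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{dapac} posed an information theoretic version of the latter setting, called distributed attribute-based private access control (DAPAC). There, each server checks one $K$-valued attribute and must learn no other, and the user must learn its own record and no other. They achieved a rate of $\frac{1}{2K}$ record symbols per downloaded symbol.

Reference \cite{het}, by Meel and Ulukus, introduced the heterogeneous system HetDAPAC, in which only $D$ of the $N$ attributes are sensitive and a central server checks the rest. Its main theorem is that the rate $\frac{1}{K+1}$ is achievable. The only other proof that we know of, in the extended version \cite{hetlong}, uses the same scheme. Call the messages that share the value of one sensitive attribute a \emph{slice}. In that scheme, the user privately permutes the sub-packets of each of the $K^D$ accessible messages. For each of the $KD$ slices, it forms a group by giving every message an unused sub-packet index, and draws a coefficient vector for the group. It then locates its own sub-packets in $D$ of the groups and perturbs their coefficients. Since the groups are sent to the servers, privacy must be argued for the indices as well as for the coefficients.

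In this work, we remove the permutations, the index assignment and the separate coefficient vectors. The user tosses a fair coin for each sub-packet and sends the selected set to the central server. Dedicated server $n$ receives the same set with one coin reversed, namely that of the $n$th desired sub-packet. Every server adds up the selected sub-packets over slices and pads the sums. Thus, the queries do not involve the slices at all, and each query is a uniformly random set. The complete proof is in Section~\ref{proof1} and relies on no earlier result.

The ingredients are known. Changing one element of a random set is the basic private information retrieval (PIR) scheme of Chor et al.~\cite{chor}, and masking answers with common randomness is due to Gertner et al.~\cite{gertner}. Our queries are those of the symmetric PIR scheme of Sun and Jafar \cite[Sec.~4.1.1]{spir} for replicated databases. Permutation-free queries for databases stored on a graph appear in \cite{graph}. The slices, the use of one pad per slice, and the subtraction of a central answer from a dedicated one are retained from \cite{het}.

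Our contribution is the observation that the queries for replicated databases work unchanged in HetDAPAC, although its databases are not replicated. The central server then sums \emph{the same} sub-packets in $D$ different ways, so that $D-1$ of its sums can be saved. The same idea also gives a short proof of the second theorem of \cite{het}, in the general form of \cite{hetlong}.

\section{System Model}
We use the $(N,D,K)$ HetDAPAC model of \cite{het}, with $1\leq D\leq N$, and identify each attribute alphabet with $[K]=\{1,\ldots,K\}$. Servers $1,\ldots,D$ are dedicated and server $D+1$ is central. The servers do not collude, and all parties follow the protocol.

The user has an attribute vector $\bm{v}^*\in[K]^N$. The set $\mathcal{W}$ contains one message of $L$ symbols from $\mathbb{F}_q$ for each vector in $[K]^N$. The servers share a string $\mathcal{S}$ of independent uniform symbols of $\mathbb{F}_q$, hidden from the user. The messages, $\mathcal{S}$ and $\bm{v}^*$ are mutually independent. Entropies are in $q$-ary units.

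\subsubsection{Verification Phase}
Server $n\in[D]$ learns $v_n^*$. The central server learns $v^*_{[D+1:N]}$ and announces it to the others. The database $\mathcal{W}^n$ of server $n\in[D+1]$ consists of the messages that agree with all attribute values known to that server.

\subsubsection{Message Retrieval Phase}
The user forms queries $Q_1,\ldots,Q_{D+1}$ independently of $\mathcal{W}$. Server $n$, knowing its attribute values, computes an answer $A_n$ from $Q_n$, $\mathcal{W}^n$ and $\mathcal{S}$. \emph{Attribute privacy} requires, for all $n\in[D]$,
\begin{align}
I(Q_n;v^*_{[1:D]}\backslash v_n^*\mid \mathcal{S},v^*_{[D+1:N]},v_n^*)&=0,\label{priv1}\\
I(Q_{D+1};v^*_{[1:D]}\mid \mathcal{S},v^*_{[D+1:N]})&=0.\label{priv2}
\end{align}
\emph{Correctness} and \emph{database secrecy} require, for every value of $\bm{v}^*$,
\begin{align}
H(W_{\bm{v}^*}\mid Q_{[1:D+1]},A_{[1:D+1]})&=0,\label{correct}\\
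I(\mathcal{W}\backslash W_{\bm{v}^*};Q_{[1:D+1]},A_{[1:D+1]})&=0.\label{secret}
\end{align}
The \emph{rate} $R$ is $L$ divided by the total number of downloaded symbols. The \emph{load ratio} $\ell$ is the download from one dedicated server divided by the download from the central server.

From now on, we omit the announced attributes from subscripts and write $\bm{u}=v^*_{[1:D]}$. Thus, the central database is $\{W_{\bm{v}}:\bm{v}\in[K]^D\}$, server $n\in[D]$ holds the slice $v_n=u_n$, and the user wants $W_{\bm{u}}$.

\section{Main Results}
The first result is the main theorem of \cite{het}.

\begin{theorem}\label{thm1}
In every $(N,D,K)$ HetDAPAC system, over any $\mathbb{F}_q$ and with $L$ any multiple of $D$, the pair
\begin{align}
R=\frac{1}{K+1},\qquad \ell=\frac{1}{KD}\label{pair}
\end{align}
is achievable whenever $H(\mathcal{S})\geq KL$.
\end{theorem}

The scheme of \cite{het} also takes $L$ to be a multiple of $D$. We prove Theorem~\ref{thm1} in Section~\ref{proof1}, and deduce the following improvement from the proof in Section~\ref{proofcor}.

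\begin{corollary}\label{cor}
With $L$ any multiple of $D$, the pair
\begin{align}
R=\frac{D}{KD+1},\qquad \ell=\frac{1}{KD-D+1}
\end{align}
is achievable with $(K-1+\frac{1}{D})L$ symbols of common randomness. This amount also suffices for the pair \eqref{pair}.
\end{corollary}

\begin{remark}
Reference \cite{het} calls $KL$ the minimum required common randomness. Its proof counts the symbols that its scheme consumes, which is the meaning used in Theorem~\ref{thm1}. By Corollary~\ref{cor}, $KL$ is not a lower bound over all schemes attaining \eqref{pair} when $D\geq2$. We do not claim that any rate in this paper is optimal.
\end{remark}

\begin{theorem}\label{thm2}
If $D\geq3$ and $L$ is a multiple of $\binom{D+1}{2}$, then the pair
\begin{align}
R=\frac{D+1}{2KD},\qquad \ell=\frac{D-1}{D}
\end{align}
is achievable with $\frac{D-1}{D+1}K^2L$ symbols of common randomness.
\end{theorem}

This is \cite[Theorem~2]{hetlong}, and the case $D=3$ is \cite[Theorem~2]{het}. We prove it in Section~\ref{second}.

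\section{Achievable Scheme}

\subsection{Motivating Example}
We first run the scheme on the $(3,2,2)$ system considered in \cite{het}. The general proof does not depend on this example.

\begin{example}
Name the values of the two sensitive attributes $\{a,b\}$ and $\{1,2\}$. Let $L=2$, and let the user want $W_{a2}$. The user tosses a coin for each of the eight symbols of the central database. Suppose that it selects
\begin{align*}
W_{a1}(1),\quad W_{a2}(2),\quad W_{b1}(2),\quad W_{b2}(1).
\end{align*}
Server 3 is sent the labels of these symbols. For server 1, the coin of $W_{a2}(1)$ is reversed, which adds that label. For server 2, the coin of $W_{a2}(2)$ is reversed, which removes that label.

\begin{table}[htbp]
\caption{Answers when the user wants $W_{a2}$.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
Server & Slice & Answer\\
\hline
1 & $v_1=a$ & $W_{a1}(1)+W_{a2}(1)+W_{a2}(2)+s_{1a}$\\
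\hline
2 & $v_2=2$ & $W_{b2}(1)+s_{22}$\\
\hline
\multirow{4}{*}{3} & $v_1=a$ & $W_{a1}(1)+W_{a2}(2)+s_{1a}$\\
 & $v_1=b$ & $W_{b1}(2)+W_{b2}(1)+s_{1b}$\\
 & $v_2=1$ & $W_{a1}(1)+W_{b1}(2)+s_{21}$\\
 & $v_2=2$ & $W_{a2}(2)+W_{b2}(1)+s_{22}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the answers, with one pad from $\mathcal{S}$ per slice. The two answers for $v_1=a$ differ by $W_{a2}(1)$, and the two for $v_2=2$ differ by $W_{a2}(2)$. The rate is $\frac{2}{6}=\frac{1}{K+1}$.
\end{example}

\subsection{Proof of Theorem~\ref{thm1}}\label{proof1}
Cut each $W_{\bm{v}}$ into sub-packets $W_{\bm{v}}(1),\ldots,W_{\bm{v}}(D)$ in $\mathbb{F}_q^{L/D}$. From $\mathcal{S}$, take independent uniform pads $s_{nk}\in\mathbb{F}_q^{L/D}$ for $n\in[D]$, $k\in[K]$. For a set of labels $\mathcal{X}\subseteq[K]^D\times[D]$, define the $D\times K$ table $T(\mathcal{X})$ by
\begin{align}
T_{nk}(\mathcal{X})=s_{nk}+\sum_{(\bm{v},i)\in\mathcal{X}:\ v_n=k}W_{\bm{v}}(i).\label{table}
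\end{align}

\subsubsection{Query Construction}
The user draws a uniformly random subset $\mathcal{Z}$ of $[K]^D\times[D]$, independently of $(\bm{v}^*,\mathcal{W},\mathcal{S})$. With $\sd$ denoting symmetric difference, it sends
\begin{align}
Q_{D+1}=\mathcal{Z},\qquad Q_n=\mathcal{Z}\sd\{(\bm{u},n)\},\quad n\in[D].\label{query}
\end{align}

\subsubsection{Answer Generation}
The central server returns the whole table, $A_{D+1}=T(\mathcal{Z})$. Server $n\in[D]$ returns the single entry $T_{nu_n}(Q_n)$, which involves only messages in its own slice.\footnote{Server $n$ ignores the labels outside its slice. If a query may name only accessible messages, as in \cite{hetlong}, the user deletes those labels. The shortened query is a function of $Q_n$ and $u_n$, so \eqref{priv1} is unaffected.} Since $W_{\bm{u}}$ lies in that slice,
\begin{align}
A_n=T_{nu_n}(\mathcal{Z})\pm W_{\bm{u}}(n),\label{key}
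\end{align}
with the minus sign exactly when $(\bm{u},n)\in\mathcal{Z}$.

\emph{Correctness:} The user knows $\mathcal{Z}$ and $T(\mathcal{Z})$, so \eqref{key} yields every $W_{\bm{u}}(n)$. This gives \eqref{correct}.

\emph{Attribute privacy:} The map $\mathcal{X}\mapsto\mathcal{X}\sd\{(\bm{u},n)\}$ is a bijection. Hence, each query is a uniformly random set for every value of $(\bm{v}^*,\mathcal{W},\mathcal{S})$, and is therefore independent of this triple. This gives \eqref{priv1} and \eqref{priv2}.

\emph{Database secrecy:} Fix $\bm{v}^*$. Given $\mathcal{Z}$ and $\mathcal{W}$, the pads make $T(\mathcal{Z})$ uniform. Hence, $(\mathcal{Z},T(\mathcal{Z}))$ is independent of $\mathcal{W}$. As the messages are independent, $(\mathcal{Z},T(\mathcal{Z}),W_{\bm{u}})$ is independent of $\mathcal{W}\backslash W_{\bm{u}}$. By \eqref{query} and \eqref{key}, this triple determines all queries and answers. This gives \eqref{secret}.

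\emph{Cost:} The central server sends $KD$ sub-packets and each dedicated server sends one. Thus, $R=\frac{D}{KD+D}=\frac{1}{K+1}$ and $\ell=\frac{1}{KD}$. The pads use $KD\cdot\frac{L}{D}=KL$ symbols of $\mathcal{S}$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}\label{proofcor}
Call a position of the table \emph{free} unless it is $(n,K)$ with $n\geq2$. Take independent uniform pads at the $KD-D+1$ free positions only, and define the other pads by $\sum_k s_{nk}=\sum_k s_{1k}$. By \eqref{table}, all rows then have the same sum,
\begin{align}
\sum_{k}T_{nk}(\mathcal{Z})=\sum_k s_{1k}+\sum_{(\bm{v},i)\in\mathcal{Z}}W_{\bm{v}}(i).
\end{align}
The free entries therefore determine $T(\mathcal{Z})$, and the central server sends only these. They are jointly uniform given $\mathcal{Z}$ and $\mathcal{W}$, so $(\mathcal{Z},T(\mathcal{Z}))$ is still independent of $\mathcal{W}$. Since \eqref{query} and \eqref{key} are unchanged, \eqref{priv1}--\eqref{secret} follow as before.

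The total download is $(KD-D+1)+D=KD+1$ sub-packets, and the pads use $(KD-D+1)\frac{L}{D}$ symbols. This proves the first claim. If the central server sends the redundant entries as well, the same pads give the pair \eqref{pair}. \hfill$\blacksquare$

\section{Balanced Scheme for $D\geq3$}\label{second}
We now prove Theorem~\ref{thm2}. The pattern of downloads, in which two dedicated servers cancel each other's interference \cite{dapac} and may be joined by the central server, follows \cite{het,hetlong}. In \cite{het}, the case $D=3$ is presented through an example, with indices assigned server by server and with a division by a query coefficient in decoding. Random sets make both steps unnecessary.

List each pair of dedicated servers once, as an ordered pair $(n,m)$, so that the list includes the \emph{cyclic} pairs $(1,2),\ldots,(D-1,D),(D,1)$. These are $D$ different unordered pairs because $D\geq3$. Cut each message into $M=\binom{D}{2}+D=\binom{D+1}{2}$ equal sub-packets. Allot two of the $M$ positions to each cyclic pair and one to each remaining pair, in a fixed public way.

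Each pair $(n,m)$ runs the following procedure, with its own independent pads and random set. Number its positions $1,\ldots,r$, where $r\in\{1,2\}$. With $K^2$ independent uniform pads $s_{kj}\in\mathbb{F}_q^{L/M}$, define for $\mathcal{X}\subseteq[K]^D\times[r]$ the $K\times K$ table
\begin{align}
G_{kj}(\mathcal{X})=s_{kj}+\sum_{(\bm{v},i)\in\mathcal{X}:\ v_n=k,\ v_m=j}W_{\bm{v}}(i).
\end{align}
The user draws a uniformly random $\mathcal{Z}\subseteq[K]^D\times[r]$ and sets $\mathcal{Z}_i=\mathcal{Z}\sd\{(\bm{u},i)\}$ for $i\in[r]$. Then,
\begin{itemize}
\item server $n$ receives $\mathcal{Z}$ and returns row $u_n$ of $G(\mathcal{Z})$;
\item server $m$ receives $\mathcal{Z}_1$ and returns column $u_m$ of $G(\mathcal{Z}_1)$;
\item if $r=2$, the central server receives $\mathcal{Z}_2$ and returns the $K$ row sums of $G(\mathcal{Z}_2)$.
\end{itemize}
Each server uses only its own database. The tables $G(\mathcal{Z}_i)$ and $G(\mathcal{Z})$ differ only at entry $(u_n,u_m)$, by $\pm W_{\bm{u}}(i)$, with the sign determined by $\mathcal{Z}$.

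\emph{Correctness:} Servers $n$ and $m$ both report entry $(u_n,u_m)$, and the difference gives $W_{\bm{u}}(1)$. If $r=2$, the central sum for row $u_n$, minus the sum of the row returned by server $n$, gives $W_{\bm{u}}(2)$. Over all pairs, the user obtains all $M$ sub-packets.

\emph{Attribute privacy:} A server receives at most one set from each pair. Hence, its query is a tuple of independent uniformly random sets for every value of $(\bm{v}^*,\mathcal{W},\mathcal{S})$.

\emph{Database secrecy:} Fix $\bm{v}^*$. As all pads are independent and uniform, the collection of $(\mathcal{Z},G(\mathcal{Z}))$ over all pairs is independent of $\mathcal{W}$. Together with $W_{\bm{u}}$, it determines all queries and answers, so \eqref{secret} follows as in Section~\ref{proof1}.

\emph{Cost:} Each dedicated server belongs to $D-1$ pairs and sends $K(D-1)$ sub-packets. The central server sends $KD$, so the total is $KD^2$. Thus, $R=\frac{M}{KD^2}=\frac{D+1}{2KD}$ and $\ell=\frac{D-1}{D}$. The pads use $\binom{D}{2}K^2\frac{L}{M}=\frac{D-1}{D+1}K^2L$ symbols. \hfill$\blacksquare$

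\end{document}
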